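# Nonconvex equilibrium problems that are solvable on every compact convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**
We call a bifunction hereditarily solvable if its equilibrium problem has a solution on every nonempty compact convex subset of its domain. The classical sources of this property are quasiconvexity and the absence of cycles. We prove an existence theorem in Hausdorff topological vector spaces that rests on a third one, a reverse triangle inequality across parallel hyperplanes. Among $C^2$ bifunctions vanishing on the diagonal, it yields an open set of hereditarily solvable ones having neither classical property. We also prove a converse. Near a point where the associated operator is nondegenerate and nonintegrable, we give an explicit necessary condition and an explicit sufficient condition for hereditary solvability, which differ only by a factor 4 and by strictness. They allow at most one direction of nonconvexity orthogonal to the operator. For quasimonotone $C^2$ bifunctions whose operator is nonintegrable on a dense set and has a small zero set, hereditary solvability is equivalent to diagonal quasiconvexity. A finite dimensional converse for quasiequilibrium problems is also given.

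**Keywords** Equilibrium problem · Ky Fan inequality · Generalized convexity · Generalized monotonicity · Quasiequilibrium problem

## 1 Introduction

Two principles underlie most existence results for the equilibrium problem of a bifunction $f$. The first, due to Fan (1972), asks that $f(x,\cdot)$ be quasiconvex. The second extends the Weierstrass theorem and asks that $-f$ be cyclically monotone or cyclically quasimonotone (Castellani and Giuli 2016; Khanh and Quan 2019). Both assumptions pass to subsets, so they give a solution on every compact convex subset of the domain. We call this *hereditary solvability*.

Balaj et al. (2023) looked for a further principle, based on the pseudomonotonicity of $-f$ and on their finite solvability property. Their theorems still contain a convexity requirement on the sets $\{y: f(x,y)\le 0\}$. Recent abstract versions of Fan's theorem also keep a form of convexity (Conger et al. 2026, Theorem 3.2). This leaves open how much convexity can really be given up, and whether monotonicity of $-f$ can compensate for it.

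We address both questions for hereditary solvability. Let $f$ be of class $C^2$ and vanish on the diagonal. Put $F(x)=\nabla_yf(x,x)$ and, at a point $x_0$, let $Q$ be half the Hessian form of $f(x_0,\cdot)$. Let $B$ be the compression of $DF(x_0)$ to $H=F(x_0)^\perp$, and let $S$ be its symmetric part. If $S$ is nonsingular with exactly one negative eigenvalue and $\det B<0$, set
$$r_B(h)=\min\{0,\langle S^{-1}Bh,Bh\rangle\}.$$
Otherwise set $r_B=0$. When $B$ is nonsingular and nonsymmetric, our main result (Theorem 5) gives
$$Q>\tfrac18 r_B \text{ on } H\setminus\{0\}\ \Longrightarrow\ f \text{ is hereditarily solvable near } x_0\ \Longrightarrow\ Q\ge \tfrac12 r_B \text{ on } H .$$
Thus one negative eigenvalue of $Q$ on $H$ is possible, and two are not. Moreover, $-f$ must be monotone to second order along every concave direction in $H$. So the kind of hypothesis proposed by Balaj et al. (2023) is forced. The constants do not depend on the dimension, but we do not close the gap between them.

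The closest converse results known to us concern the dual problem. Its solvability on all compact convex sets characterizes proper quasimonotonicity, for variational inequalities (John 2001) and, under convexity assumptions, for bifunctions (Bianchi and Pini 2001). Without convexity, compactness restates hereditary solvability as a finite intersection property of the kind studied by Cotrina and Svensson (2021), but this does not tell which bifunctions have it.

Section 2 fixes the notation. Section 3 contains the existence theorem. Section 4 treats smooth bifunctions and includes a converse of Fan's theorem. Section 5 deals with quasiequilibrium problems.

## 2 Preliminaries

Let $X$ be a convex subset of a Hausdorff topological vector space $E$, and let $f:X\times X\to\mathbb R$. Compact convex sets are always understood to be nonempty. For such a set $K\subseteq X$ we consider the problem
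$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0,\ \forall y\in K. \tag{EP}$$

**Definition 1** The bifunction $f$ is *hereditarily solvable* on $X$ if (EP) has a solution for every compact convex $K\subseteq X$.

Following Zhou and Chen (1988), we call $f$ *diagonally quasiconvex* if
$$\max_{a\in A}f(x,a)\ge 0\quad\text{for every finite } A\subseteq X \text{ and } x\in\operatorname{conv}A. \tag{1}$$
This holds if $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex for all $x$. We use Fan's theorem in the following form: *if (1) holds and each $f(\cdot,y)$ is upper semicontinuous, then $f$ is hereditarily solvable* (Fan 1972; Zhou and Chen 1988).

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$, and *quasimonotone* if $\min\{f(x,y),f(y,x)\}\le 0$ for all $x,y$. Pseudomonotonicity lies between the two. A *cycle* is a sequence $x_1,\dots,x_m,x_{m+1}=x_1$ with $f(x_i,x_{i+1})<0$ for all $i$. Cyclic quasimonotonicity of $-f$ means that there is no cycle.

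For a linear operator $M$ on a Euclidean space we write $M=S+N$, with $S$ symmetric and $N$ skew-symmetric, and we put $S[h]=\langle Sh,h\rangle$. The *compression* of $M$ to a subspace is its restriction followed by the orthogonal projection onto that subspace. When $S$ is nonsingular, we set
$$R_M(h)=\langle S^{-1}Mh,Mh\rangle .$$

**Definition 2** The operator $M$ is of *Lorentz type* if $S$ is nonsingular with exactly one negative eigenvalue and $\det M<0$. We put $r_M=\min\{0,R_M\}$ if $M$ is of Lorentz type, and $r_M=0$ otherwise.

Eigenvalues are counted with multiplicity.

**Lemma 1** *Assume that $S$ is nonsingular with exactly one negative eigenvalue. Given $h$, let $u=\frac12S^{-1}M^{\top}h$ and $v=\frac12S^{-1}Mh$.*

(i) *We have $u+v=h$, $S[u]=S[v]=\frac14R_M(h)$ and*
$$\langle M(u+e),v-e\rangle=\tfrac14R_M(h)-S[e]\quad\text{for all } e.$$

(ii) *If $M$ is nonsingular and $R_M(h)<0$, then $S[h]$ has the sign of $\det M$.*

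**Proof** (i) The identity $M+M^\top=2S$ gives $u+v=h$. Since $\langle Nh,h\rangle=0$, both $4S[u]$ and $4S[v]=R_M(h)$ equal $S[h]+\langle S^{-1}Nh,Nh\rangle$. For $w=u+e$ we have
$$\langle Mw,h-w\rangle=2\langle Su,w\rangle-S[w]=S[u]-S[e].$$

(ii) As $S[v]<0$, the form $S$ is positive definite on $(Sv)^\perp=(Mh)^\perp$. Hence the compression $M'$ of $M$ to this hyperplane has positive determinant. Cramer's rule, in an orthonormal basis containing $Mh/|Mh|$, gives
$$S[h]=\langle M^{-1}(Mh),Mh\rangle=|Mh|^2\,\frac{\det M'}{\det M}.\qquad\square$$

## 3 Equilibrium problems

We study bifunctions of the form $g(x,y)-\rho(y-x)$, where $g$ is convex in $y$ and $\rho$ carries the nonconvexity. In this section $\ell$ is a continuous linear functional on $E$, and $\rho:E\to\mathbb R$ satisfies $\rho(th)=t^2\rho(h)$ for $t\ge0$.

**Definition 3** A bifunction $g$ on $X\times X$ has the *reverse triangle property* with respect to $(\ell,\rho)$ if, for each $h$ with $\rho(h)>0$, there exists $\alpha\in(0,1)$ such that
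$$g(x,z)+g(z,y)\le g(x,y)-2\rho(y-x) \tag{2}$$
whenever $x,y,z\in X$, the vector $y-x$ is a positive multiple of $h$, and $\ell(z)=(1-\alpha)\ell(x)+\alpha\ell(y)$.

In the next proof we solve the problem on each level set of $\ell$, integrate the Lagrange multiplier, and minimize the resulting function of one variable. The device of building a potential by integration along a scalar aggregate appears, for aggregative games, in Dubey et al. (2006).

**Theorem 2** *Let $X$ be a convex subset of a Hausdorff topological vector space and let $g:X\times X\to\mathbb R$ satisfy the following assumptions:*

(i) *$g(x,x)=0$, $g(\cdot,y)$ is upper semicontinuous and $g(x,\cdot)$ is convex, for all $x,y\in X$;*

(ii) *$g(x,y)+g(y,x)\le0$ whenever $\ell(x)=\ell(y)$;*

(iii) *$g$ has the reverse triangle property with respect to $(\ell,\rho)$.*

*Then every compact convex $K\subseteq X$ contains a point $\bar x$ such that*
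$$g(\bar x,y)\ge\max\{0,\rho(y-\bar x)\},\quad\forall y\in K .$$

**Proof** If $x,y\in X$ and $\rho(y-x)>0$, then $\ell(x)\neq\ell(y)$, since otherwise (2) would fail for $z=x$. Let $\ell(K)=[a,b]$. If $a=b$, the conclusion therefore follows from Fan's theorem. Assume $a<b$.

*Step 1: the slices.* For $t\in[a,b]$ let $K_t=\{x\in K:\ell(x)=t\}$, and let $Z(t)$ be the solution set of the equilibrium problem of $g$ on $K_t$. It is nonempty and compact by Fan's theorem and (i). Minty's argument shows that
$$Z(t)=\{z\in K_t: g(y,z)\le 0,\ \forall y\in K_t\}.$$
Indeed, the inclusion $\subseteq$ follows from (ii). Conversely, let $z$ belong to the right-hand side, let $y\in K_t$ and put $y_\tau=(1-\tau)z+\tau y$. Convexity gives $0=g(y_\tau,y_\tau)\le\tau g(y_\tau,y)$, and letting $\tau\downarrow0$ we get $g(z,y)\ge0$. In particular, $Z(t)$ is convex.

*Step 2: the multipliers.* Let $z\in Z(t)$, and let $y^\pm\in K$ satisfy $\ell(y^-)<t<\ell(y^+)$. The segment $[y^-,y^+]$ meets $K_t$, so the convexity of $g(z,\cdot)$ gives
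$$\frac{g(z,y^-)}{\ell(y^-)-t}\le\frac{g(z,y^+)}{\ell(y^+)-t}. \tag{3}$$
Consider the closed set
$$W=\{(z,\lambda)\in K\times\mathbb R:\ g(z,y)\ge\lambda(\ell(y)-\ell(z)),\ \forall y\in K\}.$$
By (3), for each $t\in(a,b)$ it contains a pair with $\ell(z)=t$. Fix $y_a\in K_a$ and $y_b\in K_b$, and let $C\ge0$ be an upper bound for $g(\cdot,y_a)$ and $g(\cdot,y_b)$ on $K$. Every such pair satisfies
$$-\frac{C}{t-a}\le\lambda\le\frac{C}{b-t}. \tag{4}$$
Since $K$ is compact, the function
$$\lambda(t)=\max\{\lambda:(z,\lambda)\in W \text{ for some } z\in K_t\}$$
is well defined, locally bounded and upper semicontinuous on $(a,b)$. Choose $z_t\in K_t$ with $(z_t,\lambda(t))\in W$, and put
$$\psi(t)=\int_{(a+b)/2}^t\lambda(s)\,ds .$$
By (4), $\lambda$ is bounded above near $a$ and bounded below near $b$. Hence $\psi$ extends to a continuous function from $[a,b]$ to $(-\infty,+\infty]$. Let $t_0$ be a minimum point of $\psi$.

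*Step 3: a solution for $g$ at the level $t_0$.* Let $Z^+$ be the set of $z\in K_{t_0}$ such that $g(z,y)\ge0$ for all $y\in K$ with $\ell(y)\ge t_0$. Define $Z^-$ in the same way, with $\ell(y)\le t_0$. These sets are closed, and by (3) their union is $Z(t_0)$.

We claim that $Z^+\neq\emptyset$. This is clear if $t_0=b$. Otherwise, by minimality, there are $t_k\downarrow t_0$ in $(t_0,b)$ with $\lambda(t_k)\ge0$. These numbers are bounded by (4). For $y\in K$ with $\ell(y)\ge t_0$ we have
$$g(z_{t_k},y)\ge-\lambda(t_k)(t_k-t_0)\longrightarrow0,$$
so every cluster point of $(z_{t_k})$ lies in $Z^+$. Symmetrically, $Z^-\ne\emptyset$. As $Z(t_0)$ is connected, there exists $\bar x\in Z^+\cap Z^-$. Thus $g(\bar x,\cdot)\ge0$ on $K$.

*Step 4: the growth estimate.* Let $y\in K$ and $h=y-\bar x$, with $\rho(h)>0$. Put $\Delta=\ell(h)\ne0$ and take $\alpha$ from Definition 3. For $\theta\in(0,1)$ let $y_\theta=\bar x+\theta h$ and $t=t_0+\alpha\theta\Delta\in(a,b)$. The definition of $W$, inequality (2), Step 3 and convexity give
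$$
\begin{aligned}
(1-\alpha)\theta\Delta\,\lambda(t)&\le g(z_t,y_\theta)\\
&\le g(\bar x,y_\theta)-g(\bar x,z_t)-2\theta^2\rho(h)\\
&\le\theta g(\bar x,y)-2\theta^2\rho(h).
\end{aligned}
$$
Dividing by $\theta$ and integrating over $(0,1)$, we obtain
$$0\le\frac{1-\alpha}{\alpha}\big(\psi(t_0+\alpha\Delta)-\psi(t_0)\big)\le g(\bar x,y)-\rho(h).\qquad\square$$

Operators of Lorentz type, and their Lipschitz perturbations, have the reverse triangle property.

**Corollary 3** *Let $M$ be an operator of Lorentz type on $\mathbb R^n$ and let $\eta\ge0$. There exists $\delta\geq 0$, positive if $\eta>0$, with the following property. If $K\subseteq\mathbb R^n$ is compact and convex, $G:K\to\mathbb R^n$, and $x\mapsto G(x)-Mx$ is $\delta$-Lipschitz, then some $\bar x\in K$ satisfies*
$$\langle G(\bar x),y-\bar x\rangle\ge\max\big\{0,\,-\tfrac18r_M(y-\bar x)-\eta|y-\bar x|^2\big\},\quad\forall y\in K .$$

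**Proof** Choose $\ell$ and $\sigma>0$ such that $S[e]\ge\sigma|e|^2$ on $\ker\ell$. The vectors $u,v$ of Lemma 1 depend linearly on $h$, so there is $C\ge1$ with
$$|u+e|\,|v-e|\le C(|h|^2+|e|^2)\quad\text{for all } h,e.$$
Put $\delta=\min\{\sigma,2\eta\}/C$. We apply Theorem 2 to
$$g(x,y)=\langle G(x),y-x\rangle,\qquad \rho(h)=-\tfrac18r_M(h)-\eta|h|^2.$$
Assumption (i) is clear, and (ii) holds because $\delta\le\sigma$.

Let $\rho(h)>0$. Then $R_M(h)<0$, and Lemma 1 gives $S[u]=S[v]<0$ and $S[u+v]<0$. The function $\tau\mapsto S[(1-\tau)u+\tau v]$ is a polynomial of degree at most two, symmetric about $1/2$, and negative at $0$ and $1/2$. It is therefore negative on $[0,1]$, so the segment $[u,v]$ does not meet $\ker\ell$. Consequently $\alpha=\ell(u)/\ell(h)$ belongs to $(0,1)$.

This number is the same for all positive multiples of $h$, so it suffices to check (2) when $y-x=h$. If $\ell(z)=(1-\alpha)\ell(x)+\alpha\ell(y)$, then $z-x=u+e$ and $y-z=v-e$ with $e\in\ker\ell$. By Lemma 1,
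$$
\begin{aligned}
g(x,z)+g(z,y)-g(x,y)&=\langle G(z)-G(x),y-z\rangle\\
&\le\tfrac14R_M(h)-S[e]+C\delta(|h|^2+|e|^2)\le-2\rho(h).\qquad\square
\end{aligned}
$$

The following example separates Theorem 2 from the criteria recalled in the introduction.

**Example 1** On $\mathbb R^3$ let $Mx=(-x_1,\ x_2-x_3,\ x_2+x_3)$ and
$$f(x,y)=\langle Mx,y-x\rangle+Q(y-x),\qquad Q(h)=-\tfrac19h_1^2+\tfrac23(h_2^2+h_3^2).$$
The operator $M$ is of Lorentz type and $R_M(h)=-h_1^2+2(h_2^2+h_3^2)$. Since $Q-\frac18R_M$ is positive definite, $f$ is hereditarily solvable by Corollary 3. With $h=y-x$ we have
$$f(x,y)+f(y,x)=\tfrac79h_1^2+\tfrac13(h_2^2+h_3^2),$$
so $-f$ is monotone. On the other hand:

- Condition (1) fails, because $f(0,(\pm1,0,0))=-1/9$.
- There is a cycle. Three equally spaced points of the unit circle of the plane $x_1=0$, taken clockwise, give three values equal to $(1-\sqrt3)/2$.
- Assumption (iii) of Theorem 3 in Balaj et al. (2023) fails, and hence so do the assumptions of their Theorem 5. Indeed, let $A=\{(\pm1,\frac13,0)\}$ and $x=(0,\frac13,0)\in\operatorname{conv}A$. Then $f(x,0)=-1/27$ and $f(0,a)=-1/27$ for both $a\in A$.

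Now let $X$ be the ball of radius 2 about the origin, and let $\tilde f$ vanish on the diagonal and be sufficiently $C^2$-close to $f$ on $X\times X$. Apply Corollary 3 to $G(x)=\nabla_y\tilde f(x,x)$ with a small $\eta>0$. Together with Taylor's formula, it shows that $\tilde f$ is hereditarily solvable on $X$. The strict inequalities in the list also persist.

## 4 Smooth equilibrium problems

In this section $X\subseteq\mathbb R^n$ is open and convex, with $n\ge2$. A bifunction is called *smooth* if it is of class $C^2$ and vanishes on the diagonal. For a smooth $f$ and a point $x_0\in X$ we put
$$F(x)=\nabla_yf(x,x),\qquad Q(h)=\tfrac12\langle\nabla^2_{yy}f(x_0,x_0)h,h\rangle,\qquad H=F(x_0)^\perp .$$
Thus $H=\mathbb R^n$ if $F(x_0)=0$. We denote by $B=S+N$ the compression of $DF(x_0)$ to $H$.

**Definition 4** The point $x_0$ is *rotational* if $N\ne0$.

When $F(x_0)\neq0$, this means that the Frobenius integrability condition for $F$ fails at $x_0$. Some such assumption is needed to restrict $Q$, since $f(x,y)=\varphi(y)-\varphi(x)$ is hereditarily solvable for every continuous $\varphi$.

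By Taylor's formula, as $\varepsilon\downarrow0$,
$$\varepsilon^{-2}f(x_0+\varepsilon \xi,x_0+\varepsilon \zeta)\longrightarrow f_0(\xi,\zeta):=\langle B\xi,\zeta-\xi\rangle+Q(\zeta-\xi) \tag{5}$$
uniformly for $\xi,\zeta$ in bounded subsets of $H$. In particular, for $d\in H$,
$$f(x_0\mp\varepsilon d,x_0\pm\varepsilon d)=2\varepsilon^2\big(2Q(d)-S[d]\big)+o(\varepsilon^2). \tag{6}$$

**Lemma 4** *Let $f$ be smooth and let $x_0$ be rotational. Assume that (EP) is solvable on all compact convex sets of dimension at most two contained in some neighborhood of $x_0$. If $d\in H$ and $Q(d)<0$, then*
$$\langle B(d+e),d-e\rangle=S[d]-2\langle Nd,e\rangle-S[e]\le2Q(d) \tag{7}$$
*for every $e\in H$ with $\langle Sd,e\rangle=0$.*

**Proof** Let $K\subseteq H$ be compact and convex, of dimension at most two. Solving (EP) on $x_0+\varepsilon K$ and passing to the limit in (5), we find a solution $\xi$ of the problem of $f_0$ on $K$. It has two properties:

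(P1) $\langle B\xi,\zeta-\xi\rangle\ge0$ for all $\zeta\in K$.

(P2) $\xi$ is not the midpoint of a nondegenerate segment in $K$ parallel to $d$.

The first follows by letting $\zeta$ tend to $\xi$ along a segment. The second follows from $f_0(\xi,\xi+\tau d)+f_0(\xi,\xi-\tau d)=2\tau^2Q(d)$.

Take first $K=[-d,d]$. Then $\xi=\pm d$, and $f_0(\xi,-\xi)\ge0$ gives
$$a:=-S[d]\ge-2Q(d)>0. \tag{8}$$

Now let $\langle Sd,e\rangle=0$, and suppose that $\nu:=\langle Nd,e\rangle\ne0$. Then $d$ and $e$ are linearly independent. Put $\sigma=S[e]$. For $\xi=sd+te$ we have
$$\langle B\xi,d\rangle=-as-\nu t,\qquad\langle B\xi,e\rangle=\nu s+\sigma t .$$

We claim that $\sigma>0$. If not, choose $\gamma>0$ with $a(\sigma+\gamma)^2<4\gamma\nu^2$. One can take $\gamma=-\sigma$ if $\sigma<0$, and any small $\gamma$ if $\sigma=0$. Let $K$ be the ellipse $as^2+\gamma t^2\le1$. By (P2) the solution lies on its boundary, and by (P1) there is $\lambda\ge0$ such that
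$$a(\lambda-1)s-\nu t=0,\qquad \nu s+(\sigma+\lambda\gamma)t=0 .$$
The determinant of this system is
$$\nu^2+a\gamma(\lambda-1)^2+a(\lambda-1)(\sigma+\gamma)\ge\nu^2-\frac{a(\sigma+\gamma)^2}{4\gamma}>0.$$
Hence $s=t=0$, which is not a boundary point. This proves the claim.

Next let $K$ be the rectangle $|s|\le1$, $|t|\le L$, where $L>|\nu|/\sigma$. By (P2) the solution has $|s|=1$. Property (P1) excludes $t=\pm L$, and then gives $\nu s+\sigma t=0$. Therefore
$$0\le f_0(\xi,\xi-2sd)=2\Big(a-\frac{\nu^2}{\sigma}\Big)+4Q(d).$$
Since $-2\nu-\sigma\le\nu^2/\sigma$, inequality (7) follows.

It remains to remove the restriction $\nu\ne0$. As $N\neq0$, there are pairs $(d_k,w_k)\to(d,e)$ in $H\times H$ with $\langle Nd_k,w_k\rangle\ne0$. For large $k$ we have $Q(d_k)<0$ and $S[d_k]<0$. The case already proved applies to $d_k$ and
$$e_k=w_k-\frac{\langle Sd_k,w_k\rangle}{S[d_k]}\,d_k .$$
Since $e_k\to e$, we obtain (7) in the limit. $\square$

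We can now prove the main result.

**Theorem 5** *Let $f$ be smooth and let $x_0\in X$.*

(a) *Assume that $x_0$ is rotational and that (EP) is solvable on all compact convex sets of dimension at most two contained in some neighborhood of $x_0$. Then the restriction of $Q$ to $H$ has at most one negative eigenvalue. If it has one, $f$ is not quasimonotone on any neighborhood of $x_0$. If $B$ is nonsingular, then*
$$Q(h)\ge\tfrac12r_B(h),\quad\forall h\in H .$$

(b) *Assume that*
$$Q(h)>\tfrac18r_B(h),\quad\forall h\in H\setminus\{0\}.$$
*Then $f$ is hereditarily solvable on some closed ball $U$ centered at $x_0$. The same holds for every smooth bifunction sufficiently $C^2$-close to $f$ on $U\times U$.*

**Proof** (a) There is nothing to prove if $Q\ge0$ on $H$. Otherwise $D=\{d\in H:Q(d)<0\}$ is nonempty and open in $H$. Let $d\in D$. By (8), $S[d]<0$. Replacing $e$ by large multiples in (7), we see that $S$ is positive semidefinite on the hyperplane $(Sd)^\perp$ of $H$. So $S$ has exactly one negative eigenvalue. Since $S$ is negative on $D$, the form $Q$ cannot be negative definite on a plane of $H$. This proves the first assertion.

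Choose $d\in D$ with $Nd\ne0$. As $H=\mathbb Rd\oplus(Sd)^\perp$ and $\langle Nd,d\rangle=0$, some $e\in(Sd)^\perp$ has $\langle Nd,e\rangle<0$. Inequality (7), applied to a small positive multiple of $e$, gives $S[d]<2Q(d)$. Both values in (6) are then positive for small $\varepsilon$. This proves the second assertion.

Assume finally that $B$ is nonsingular. If $Se=0$, then (7), applied to all real multiples of $e$, gives $\langle Nd,e\rangle=0$ for every $d\in D$. Hence $Ne=0$, so $Be=0$ and $e=0$. Thus $S$ is nonsingular.

For $d\in D$ take $e=-S^{-1}Nd$, which is orthogonal to $Sd$. In the notation of Lemma 1, applied to $B$ and $d$, we have $d+e=2u$ and $d-e=2v$. So (7) reads
$$R_B(d)\le2Q(d)<0 .$$
Since $S[d]<0$, Lemma 1(ii) gives $\det B<0$. Therefore $B$ is of Lorentz type and $Q\ge\frac12r_B$ on $D$. Outside $D$ this inequality is trivial.

(b) Put $p=F(x_0)$. For $k\ge0$ let
$$w(x)=1+k\langle p,x-x_0\rangle,\qquad M_k=D(wF)(x_0)=DF(x_0)+kpp^\top .$$
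Adding a large multiple of $pp^\top$ is the classical way of removing a linear constraint from a quadratic form (Debreu 1952).

Suppose first that $B$ is of Lorentz type. We claim that $M_k$ is of Lorentz type for large $k$, and that $r_{M_k}\to r_B$ uniformly on the unit sphere of $H$. This is trivial if $p=0$. Otherwise use the decomposition $\mathbb R^n=H\oplus\mathbb Rp$. Then
$$\det M_k=\det M_0+k|p|^2\det B\longrightarrow-\infty .$$
The symmetric part $S_k$ of $M_k$ has $S$ as its first diagonal block, and the Schur complement of this block tends to $+\infty$. Hence, for large $k$, $S_k$ is nonsingular with exactly one negative eigenvalue, and $S_k^{-1}\to S^{-1}\oplus0$. Since $M_kh=M_0h$ for $h\in H$, the claim follows. Fix $k$ so large that $M_k$ is of Lorentz type and $r:=r_{M_k}$ satisfies $Q>r/8$ on $H\setminus\{0\}$.

If $B$ is not of Lorentz type, put $k=0$ and $r=0$.

In both cases, by compactness of the unit sphere, there are $\beta>1$ and $\eta>0$ such that
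$$|\langle p,h\rangle|\le2\eta|h|\quad\Longrightarrow\quad Q(h)\ge\frac{r(h)}{8\beta}+2\eta|h|^2. \tag{9}$$
Choose a closed ball $U\subseteq X$ centered at $x_0$ so small that $(\|Q\|+\eta)\operatorname{diam}U\le\eta$ and, for $x,y\in U$,
$$0<w(x)\le\beta,\qquad|F(x)-p|<\eta,\qquad\|\tfrac12\nabla_{yy}^2f(x,y)-Q\|<\eta .$$
In the Lorentz case require also that $\|D(wF)-M_k\|<\delta$ on $U$, where $\delta$ is given by Corollary 3 for $M_k$ and $\eta$.

Let $K\subseteq U$ be compact and convex. There exists $\bar x\in K$ such that, for all $h\in K-\bar x$,
$$\langle F(\bar x),h\rangle\ge\max\Big\{0,\,-\frac{r(h)}{8\beta}-\eta|h|^2\Big\}. \tag{10}$$
In the Lorentz case this follows from Corollary 3 with $G=wF$. In the other case it is Fan's theorem for $\langle F(x),y-x\rangle$. By Taylor's formula,
$$f(\bar x,\bar x+h)\ge\langle F(\bar x),h\rangle+Q(h)-\eta|h|^2 .$$
If $|\langle p,h\rangle|\le2\eta|h|$, the right-hand side is nonnegative by (9) and (10). Otherwise $|\langle F(\bar x),h\rangle|\ge\eta|h|$. As $\langle F(\bar x),h\rangle\ge0$, the right-hand side is then at least $\eta|h|-(\|Q\|+\eta)|h|^2\ge0$. So $\bar x$ solves (EP).

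Once $p$, $Q$, $M_k$, $w$ and $U$ are fixed, the requirements on $f$ are strict inequalities on compact sets. They persist under small $C^2$ perturbations. $\square$

**Remark 1** By (6) and (8), in the situation of (a) the bifunction $-f$ is monotone to second order along every $d\in H$ with $Q(d)<0$. Theorem 5 in Balaj et al. (2023) admits no such direction when $F(x_0)\neq0$. Indeed, for small $\tau>0$ the points $x_0\pm\tau d$ are interior to $\{y:f(x_0,y)\le0\}$. If this set is convex, then $x_0$ is a local maximum point of $f(x_0,\cdot)$, and $F(x_0)=0$.

For quadratic bifunctions the result is global, and no strict inequality is needed.

**Corollary 6** *Let $M$ be a nonsingular and nonsymmetric operator on $\mathbb R^n$, let $c\in\mathbb R^n$, and let $Q$ be a quadratic form. Put*
$$f_Q(x,y)=\langle Mx+c,y-x\rangle+Q(y-x).$$

(i) *If $Q\ge\frac18r_M$, then $f_Q$ is hereditarily solvable on $\mathbb R^n$.*

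(ii) *If the problem of $f_Q$ is solvable on all compact convex sets of dimension at most two, then $Q\ge\frac12r_M$. Consequently $f_{Q/4}$ is hereditarily solvable on $\mathbb R^n$.*

*In particular, $f_Q$ is hereditarily solvable for some nonconvex $Q$ if and only if $M$ is of Lorentz type.*

**Proof** Part (i) is Corollary 3 with $\eta=0$. Part (ii) follows from Theorem 5(a) at $x_0=-M^{-1}c$, where $B=M$, and from (i). For the last assertion, (ii) gives $Q\ge0$ when $M$ is not of Lorentz type. When it is, take $Q=\frac18R_M$. $\square$

**Example 2** In Example 1 replace the coefficient $\frac19$ by $\frac12$. Then $-f$ is still monotone. Moreover, $f$ is the sum of $\varphi(y_1)-\varphi(x_1)$, with $\varphi(t)=-t^2/2$, and of a bifunction of the other variables which is convex in $y$. Each summand is hereditarily solvable. However, for $d=(1,\frac12,0)$,
$$Q(d)=-\tfrac13<-\tfrac14=\tfrac12r_M(d).$$
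So (EP) has no solution on some compact convex set of dimension at most two.

If the monotonicity assumption is placed on $f$ instead of $-f$, we obtain a global converse of Fan's theorem.

**Theorem 7** *Let $f$ be smooth and quasimonotone on $X$. Assume that the rotational points are dense in $X$, and that the zero set of $F$ has $(n-1)$-dimensional Hausdorff measure zero. The following are equivalent:*

(i) *$f$ is hereditarily solvable on $X$;*

(ii) *(EP) is solvable on all compact convex subsets of $X$ of dimension at most two;*

(iii) *$f(x,y)\ge0$ whenever $F(x)\ne0$ and $\langle F(x),y-x\rangle\ge0$;*

(iv) *$f$ is diagonally quasiconvex.*

**Proof** The implication (i) ⇒ (ii) is trivial, and (iv) ⇒ (i) is Fan's theorem.

Assume (ii). At a rotational point we have $Q\ge0$ on $H$, by Theorem 5(a). Quasimonotonicity and (6) then give $S[d]\ge2Q(d)\ge0$ for $d\in H$. By density and continuity,
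$$F(z)\ne0,\quad\langle F(z),d\rangle=0\quad\Longrightarrow\quad\langle DF(z)d,d\rangle\ge0. \tag{11}$$
This is the first order condition for generalized monotonicity studied by Crouzeix and Ferland (1996), and we use it in the standard way.

Let $h=y-x$ satisfy $\langle F(x),h\rangle>0$, and suppose that $F$ has no zero on $[x,y]$. Put $\phi(t)=\langle F(x+th),h\rangle$. Apply (11) at $z=x+th$ with
$$d=h-\phi(t)\frac{F(z)}{|F(z)|^2}.$$
We get $\phi'\ge-C|\phi|$ on $[0,1]$ for some constant $C$. Hence $\phi>0$ on $[0,1]$. For $t>0$ the function $f(x+th,\cdot)$ has a negative derivative at $x+th$ in the direction of $x$. So the only possible solution of (EP) on $[x,y]$ is $x$, and therefore $f(x,y)\ge0$.

Now fix $x$ with $F(x)\ne0$. Radial projection from $x$ is locally Lipschitz away from $x$, so it maps the zero set of $F$ to a null subset of the unit sphere. The points $y$ just considered are thus dense in $\{y\in X:\langle F(x),y-x\rangle\ge0\}$. Statement (iii) follows by continuity.

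Assume (iii), and suppose that $x\in\operatorname{conv}A$ and $f(x,a)<0$ for all $a$ in a finite set $A\subseteq X$. After translating $x$ and $A$ by the same small vector, we may assume $F(x)\ne0$. Then $\langle F(x),a-x\rangle<0$ for all $a\in A$, which is impossible. Hence (iv) holds. $\square$

**Remark 2** If $F$ is real analytic and has no zeros, the rotational points are either absent or dense. A hereditarily solvable, quasimonotone, smooth bifunction with such an operator therefore either satisfies (1) or has $F$ integrable in the sense of Frobenius.

## 5 Quasiequilibrium problems

Given $T:X\rightrightarrows X$, the quasiequilibrium problem is
$$\text{find }\bar x\in T(\bar x)\text{ such that } f(\bar x,y)\ge0,\ \forall y\in T(\bar x). \tag{QEP}$$
The nonconvexity allowed in Section 3 is no longer possible when the feasible set may move arbitrarily.

**Proposition 8** *Let $X\subseteq\mathbb R^n$ be compact and convex, and let $f$ be upper semicontinuous on $X\times X$. Then (QEP) is solvable for every continuous $T$ with nonempty compact convex values if and only if $f$ is diagonally quasiconvex.*

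**Proof** Sufficiency is the one-player case of the theorem of Shafer and Sonnenschein (1975). It states that, for such $X$ and $T$, if $P:X\rightrightarrows X$ has open graph and $x\notin\operatorname{conv}P(x)$ for all $x$, then some $\bar x\in T(\bar x)$ has $P(\bar x)\cap T(\bar x)=\emptyset$. We apply it to $P(x)=\{y:f(x,y)<0\}$.

Conversely, let $A\subseteq X$ be finite, $x_0\in\operatorname{conv}A$, and $f(x_0,a)<0$ for all $a\in A$. Choose $\eta>0$ such that $f(x,a)<0$ for all $a\in A$ whenever $|x-x_0|^2\le\eta$. Define
$$t_a(x)=\min\Big\{1,\max\Big\{0,\,1-\frac{\langle a-x_0,x-x_0\rangle}{\eta}\Big\}\Big\},$$
$$T(x)=\operatorname{conv}\{x_0+t_a(x)(a-x_0):a\in A\}.$$
The mapping $T$ is continuous, with nonempty compact convex values in $X$. For every $x$, some $a\in A$ has $\langle a-x_0,x-x_0\rangle\le0$, and this $a$ belongs to $T(x)$. Moreover $\langle y-x_0,x-x_0\rangle\le\eta$ for all $y\in T(x)$. So every fixed point $x$ of $T$ satisfies $|x-x_0|^2\le\eta$, and hence does not solve (QEP). $\square$

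## 6 Conclusions

The reverse triangle property gives solutions on all compact convex sets for bifunctions that have cycles and are not diagonally quasiconvex. For smooth bifunctions, near a rotational point where $B$ is nonsingular, it accounts up to a factor 4 for all the second order nonconvexity that hereditary solvability permits.

The necessary conditions concern solvability on all small sets of dimension at most two, so they place no restriction on criteria designed for a single feasible set. Two questions remain open: the best constant in Corollary 3, and the exact condition on $Q$ between the two bounds of Theorem 5.

## References

Balaj M, Castellani M, Giuli M (2023) New criteria for existence of solutions for equilibrium problems. Comput Manag Sci 20:2

Bianchi M, Pini R (2001) A note on equilibrium problems with properly quasimonotone bifunctions. J Global Optim 20:67–76

Castellani M, Giuli M (2016) Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal Real World Appl 32:213–228

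Conger L, Hoffmann F, Savaré G (2026) Dissipative evolutions in metric spaces. arXiv:2609.20998

Cotrina J, Svensson A (2021) The finite intersection property for equilibrium problems. J Global Optim 79:941–957

Crouzeix JP, Ferland JA (1996) Criteria for differentiable generalized monotone maps. Math Program 75:399–406

Debreu G (1952) Definite and semidefinite quadratic forms. Econometrica 20:295–300

Dubey P, Haimanko O, Zapechelnyuk A (2006) Strategic complements and substitutes, and potential games. Games Econom Behav 54:77–94

Fan K (1972) A minimax inequality and applications. In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 103–113

John R (2001) A note on Minty variational inequalities and generalized monotonicity. In: Hadjisavvas N, Martínez-Legaz JE, Penot JP (eds) Generalized convexity and generalized monotonicity. Springer, Berlin, pp 240–246

Khanh PQ, Quan NH (2019) Versions of the Weierstrass theorem for bifunctions and solution existence in optimization. SIAM J Optim 29:1502–1523

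Shafer W, Sonnenschein H (1975) Equilibrium in abstract economies without ordered preferences. J Math Econom 2:345–348

Zhou JX, Chen G (1988) Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. J Math Anal Appl 132:213–225
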